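# The distance between the Bernstein estimator and the empirical distribution function for an arbitrary continuous distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Babu, Canty and Chaubey bounded the uniform distance between the empirical distribution function of $n$ observations and its Bernstein polynomial of degree $m$, assuming a Lipschitz density and $n^{2/3}\le m\le (n/\log n)^2$. We consider independent observations from any continuous distribution on $[0,1]$. The mean of the distance is determined up to absolute constants for all $n$ and $m$, and so is its almost sure upper order along every sequence of degrees. After the bias is subtracted, we find a normalization for which the almost sure upper limit is exactly one. This holds for every continuous distribution, provided that the degree tends to infinity, varies by a bounded factor between $n$ and $2n$, and is at most $n^{2+o(1)}$. For Lipschitz densities we obtain explicit limits. They show that the earlier bound is too large by a factor $(\log m)^{1/4}$, and they describe the non-Gaussian behaviour that begins at $m\asymp(n/\log n)^2$.

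*MSC:* 62G05; 62G30; 60F15

*Keywords:* Bernstein polynomial; Empirical process; Law of the iterated logarithm

## 1. Introduction

Bernstein polynomials have been used to smooth data on a compact interval since the work of Vitale (1975); Ouimet (2021) surveys the literature. Let $X_1,X_2,\dots$ be independent with a common continuous distribution function $F$, where $F(0)=0$ and $F(1)=1$. This is our only standing assumption. For a bounded function $G$ on $[0,1]$, let $\|G\|=\sup|G|$ and

$$B_mG(x)=\sum_{k=0}^mG(k/m)b_k(m,x)=E\,G(Y_{m,x}),\qquad b_k(m,x)=\binom mkx^k(1-x)^{m-k},$$

where $mY_{m,x}$ is binomial with parameters $m$ and $x$. Babu et al. (2002) proposed the estimator $\tilde F_{n,m}=B_mF_n$, where $F_n$ is the empirical distribution function. Properties of $F_n$ pass to this estimator when

$$\Delta_{n,m}=\|\tilde F_{n,m}-F_n\|$$

is small. Their Theorem 2.2 states that, for a Lipschitz density and $n^{2/3}\le m\le(n/\log n)^2$,

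$$\Delta_{n,m}=O\big((n^{-1}\log n)^{1/2}(m^{-1}\log m)^{1/4}\big)\quad\text{a.s.}\tag{1.1}$$

Babu and Chaubey (2006) went on to dependent vectors, and Leblanc (2009, 2012) studied the Chung–Smirnov property and the mean squared error. Ouimet (2021, Theorem 4) proved (1.1) on a simplex, for a range of degrees that is wider by logarithmic factors. Adell et al. (2025) gave finite sample bounds for $\|\tilde F_{n,m}-F\|$, on the scale $n^{-1/2}$, for continuous $F$. We know of no published improvement of the rate in (1.1).

Put $\nu_n=n(F_n-F)$ and $\beta_m=\|B_mF-F\|$. Then

$$n(\tilde F_{n,m}-F_n)=Z_{n,m}+n(B_mF-F),\qquad Z_{n,m}=B_m\nu_n-\nu_n.\tag{1.2}$$

The order of the non-random term is known for every $F$. Let $\varphi(x)=\sqrt{x(1-x)}$. Let $\omega^r_\varphi(G,h)$ be the supremum of the absolute $r$th central difference of $G$ at $x$ with step $u\varphi(x)$, over $0<u\le h$ and all $x$ for which the difference is defined.

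**Theorem 1.1** (Knoop and Zhou, 1994; Totik, 1994). *There are absolute constants $c,C>0$ such that, for all continuous $G$ and all $m\geq 1$,*
$$c\,\omega_\varphi^2(G,m^{-1/2})\le\|B_mG-G\|\le C\,\omega_\varphi^2(G,m^{-1/2}).$$

In Section 2 we describe $\Delta_{n,m}$ in the same generality, with no smoothness assumption and no restriction on the degree. In Section 3 we find the exact almost sure upper limit of $\|Z_{n,m}\|$ for every continuous $F$, under mild conditions on the degrees. This gives the exact constant for $\Delta_{n,m}$ when the bias is negligible. When the two terms in (1.2) are comparable, we determine only the order. Section 4 evaluates the limits for densities $f$ with $f\varphi$ bounded.

Two lines of earlier work guided these results. Exact strong laws for increments of the empirical process, for the uniform law or a continuous density, are due to Stute (1982), Mason et al. (1983), Deheuvels and Mason (1992) and Mason (2004). Gawronski (1985) obtained such laws for Bernstein density estimators. The regimes in Section 4 correspond to those known for increments. A functional of ranked probabilities, similar to (2.1) below, appears in the work of Cohen and Kontorovich (2022) and Blanchard and Voráček (2023) on maxima of binomial deviations.

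## 2. The order of $\|\tilde F_{n,m}-F_n\|$

The letters $c$ and $C$ denote positive absolute constants that may change from line to line; any dependence on a parameter is shown by a subscript. We identify $F$ and $\nu_n$ with the measures they generate, and put $t_n=\log\log n$.

Let $N=N_m$ be the power of two in $[\sqrt m,2\sqrt m)$. The points $\sin^2(\pi k/2N)$, $0\le k\le N$, divide $[0,1]$ into $N$ closed *cells*. Number them $I_1,\dots,I_N$ so that the masses $p_j=F(I_j)$ satisfy $p_1\ge\dots\ge p_N$. With $\psi(0,s)=0$, define

$$\psi(\lambda,s)=\frac{s}{\log(1+\sqrt{s/\lambda})},\qquad \Psi_{n,m}(t)=\max_{j\le N}\psi(np_j,\,t+\log j),\quad t\ge1.\tag{2.1}$$

**Theorem 2.1.** *For every continuous $F$ and all $n,m\ge1$,*
$$P\big(\Delta_{n,m}>\beta_m+C\Psi_{n,m}(t)/n\big)\le e^{-t},\qquad t\ge1,\tag{2.2}$$
$$P\big(\Delta_{n,m}\ge c(\beta_m+\Psi_{n,m}(t)/n)\big)\ge ce^{-t},\qquad 1\le t\le n.\tag{2.3}$$
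*In particular, the ratio of $E\Delta_{n,m}$ to $\omega^2_\varphi(F,m^{-1/2})+\Psi_{n,m}(1)/n$ lies between two positive absolute constants.*

**Theorem 2.2.** *Let $F$ be continuous and let $\rho_{n,m}=\beta_m+\Psi_{n,m}(t_n)/n$. Then*
$$\limsup_{n\to\infty}\ \sup_{m\ge1}\ \Delta_{n,m}/\rho_{n,m}\le C\quad\text{a.s.}\tag{2.4}$$
*For every non-random sequence of degrees $m_n$,*
$$\limsup_{n\to\infty}\ \Delta_{n,m_n}/\rho_{n,m_n}\ge c\quad\text{a.s.}\tag{2.5}$$

The bound (2.4) also covers degrees chosen from the data. For $m=n$, the case singled out by Babu et al. (2002), we can identify all distributions that obey (1.1).

**Corollary 2.1.** *For continuous $F$, we have $\Delta_{n,n}=O((n^{-1}\log n)^{3/4})$ a.s. if and only if $\omega^2_\varphi(F,h)=O(h^{3/2}|\log h|^{3/4})$ as $h\to0$.*

We prepare for the proofs with some elementary facts and four lemmas. Since $y/\log(1+y)$ increases from $1$, the function $\psi$ increases in each argument, $\psi(\lambda,s)\ge\sqrt{\lambda s}$, and for $a\ge1$,

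$$\psi(a\lambda,s)\le a^{1/2}\psi(\lambda,s)\le\psi(\lambda,as)\le\psi(a\lambda,as)=a\psi(\lambda,s).\tag{2.6}$$

Omitting subscripts, we also have

$$\Psi(at)\le a\Psi(t),\qquad \Psi(t)\ge\sqrt{np_1t},\qquad \Psi(t)\ge1/2.\tag{2.7}$$

For the last inequality, choose $j$ with $p_j\ge1/(2j^2)$ and note that $\log(1+j\sqrt{2s})\le2s$ for $s=t+\log j$.

Let $\alpha(x)=\arcsin\sqrt x$ and $d(x,y)=(2N/\pi)|\alpha(x)-\alpha(y)|$, so that each cell has $d$-length one. Let $W(G)=W_m(G)$ be the largest oscillation of $G$ over a cell. Observe that

$$Z_{n,m}(x)=\int g_{m,x}\,d\nu_n,\qquad g_{m,x}(u)=P(Y_{m,x}\ge u)-1\{u\le x\}.\tag{2.8}$$

On each side of $x$, the function $g_{m,x}$ is monotone and of constant sign.

**Lemma 2.1.** (a) *We have $|g_{m,x}(u)|\le e^{-d(x,u)^2/2}$. Consequently,*
$$\int|g_{m,x}|\,dF\le Cp_1,\qquad n\int g_{m,x}^2\,dF\le C\Psi(t)^2/t.\tag{2.9}$$
(b) *For bounded $G$, we have $\|B_mG-G\|\le CW(G)$. If $d(x,y)\le1$, then*
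$$|B_mG(x)-B_mG(y)|\le C\,d(x,y)\,W(G).\tag{2.10}$$

**Proof.** Put $v=\alpha(u)-\alpha(x)$, so that $d(x,u)^2/2\le mv^2\le3d(x,u)^2$. The Bernoulli laws with means $u$ and $x$ have Hellinger affinity $\cos v$. By Jensen's inequality their Kullback–Leibler divergence is at least $-2\log\cos v\ge v^2$. Chernoff's bound now gives the first assertion, and also

$$P(d(Y_{m,x},x)\ge z)\le2e^{-z^2/2}.\tag{2.11}$$

Summing over the cells and using (2.7) gives (2.9).

Since $|G(u)-G(x)|\le(2+d(x,u))W(G)$, the first claim of (b) follows from (2.11). By the Cauchy–Schwarz inequality, the square of the left side of (2.10) is at most

$$\sum_k\Big(\sqrt{b_k(m,x)}-\sqrt{b_k(m,y)}\Big)^2\cdot2\sum_k(G(k/m)-G(x))^2\big(b_k(m,x)+b_k(m,y)\big).$$

The first factor equals $2-2\cos^m(\alpha(x)-\alpha(y))\le3d(x,y)^2$. The second is at most $CW(G)^2$ by (2.11). □

**Lemma 2.2.** *If $I$ is a closed interval with $F(I)\le p$, then for $s>0$,*
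$$P\Big(\max_{l\le n}\operatorname{osc}_I\nu_l>6\psi(np,s)\Big)\le4e^{-s}.$$
*Consequently,*
$$P\Big(\max_{l\le2n}W_m(\nu_l)>12\Psi_{n,m}(t)\Big)\le7e^{-2t}.\tag{2.12}$$

**Proof.** Let $I=[a,b]$, $p>0$ and $\theta=\log(1+\sqrt{s/(np)})$. The variables $M_l=\sup_{x\in I}|\nu_l(x)-\nu_l(a)|$ form a submartingale. Symmetrize with independent signs $e_i$, and apply Lévy's inequality conditionally on the observations. This gives

$$Ee^{\theta M_n/2}\le2E\exp\Big(\theta\Big|\sum_{i\le n}e_i1\{X_i\in I\}\Big|\Big)\le4e^{np(\cosh\theta-1)}\le4e^{s/2}.$$

Doob's inequality yields $P(\max_{l\le n}M_l>3s/\theta)\le4e^{-s}$, which implies the first claim. For (2.12), apply it to $I_j$ with $2n$ observations and $s=2(t+\log j)$, and sum over $j$. □

**Lemma 2.3.** *Let $J_1,\dots,J_j$ be non-overlapping intervals, each of mass $q\le1/9$. Let $1\le t\le n$ and $s=t+\log j$, and suppose that $\psi=\psi(nq,s)\ge32$. Then*
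$$P\big(\max_i\nu_n(J_i)\ge\psi/32\big)\ge ce^{-t}.$$

**Proof.** Let $T$ be binomial with parameters $n$ and $q$. Put $\lambda=nq$, $y=\sqrt{s/\lambda}$ and $\theta=\log(1+y)$. We first show that $P(T-\lambda\ge\psi/32)\ge ce^{-s}$.

Suppose that $y<16$, so that $\psi\le6\sqrt{\lambda s}$. The integer $k=\lfloor\lambda+\frac12\sqrt{\lambda s}\rfloor$ satisfies $\lambda+\psi/32\le k\le9\lambda\le n$. Slud (1977) proved that $P(T\ge k)\ge1-\Phi((k-\lambda)/\sqrt{\lambda(1-q)})$ when $q\le1/4$ and $\lambda\le k\le n$, where $\Phi$ is the standard normal distribution function. Hence $P(T\ge k)\ge1-\Phi(\sqrt s)\ge ce^{-s}$.

Suppose that $y\ge16$, so that $16\lambda\le\psi\le s$. If $s>2n$, then $\log j>s/2$, and $y^2>j$ because $q\le1/j$. This would give $\psi<4$, so in fact $s\le2n$. Thus $k=\lfloor\psi/8\rfloor$ satisfies $\lambda+\psi/32\le k\le n$, and

$$P(T=k)\ge(\lambda/k)^ke^{-2\lambda}\ge e^{-2k\theta-2\lambda}\ge e^{-s}.$$

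Multinomial counts $T_i$ satisfy $P(T_i\le a_i\text{ for all }i)\le\prod_iP(T_i\le a_i)$ (Mallows, 1968). The required probability is therefore at least $1-(1-ce^{-t}/j)^j$, which proves the lemma. □

**Lemma 2.4.** *For every bounded non-random function $h$ and $1\le t\le n$,*
$$P\big(\|Z_{n,m}+h\|\ge c(\Psi(t)+\|h\|)\big)\ge ce^{-t}.$$

**Proof.** First let $h=0$. Write $\Psi=\Psi(t)$, let $j$ attain the maximum in (2.1), and let $K\ge9$ be an integer. Each of $I_1,\dots,I_j$ contains an interval $J_i$ of mass $p_j/K$ and $d$-length at most $1/K$. By (2.6), $\psi(np_j/K,t+\log j)\ge\Psi/\sqrt K$.

Suppose that $\Psi\ge32\sqrt K$. Combine Lemma 2.3 with (2.12), the latter applied at a large absolute multiple of $t$. With probability at least $ce^{-t}$ we have both $\max_i\nu_n(J_i)\ge\Psi/(32\sqrt K)$ and $W(\nu_n)\le C\Psi$, where $c$ and $C$ do not depend on $K$. On this event, (2.10) gives

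$$2\|Z_{n,m}\|\ge\Psi/(32\sqrt K)-C\Psi/K.$$

Fix $K$ so large that the right side is at least $\Psi/(64\sqrt K)$. If instead $\Psi<32\sqrt K$, use $\|Z_{n,m}\|\ge1/2$, which holds a.s. because $\nu_n$ has a unit jump and $B_m\nu_n$ is continuous. In both cases $P(\|Z_{n,m}\|\ge c_1\Psi)\ge ce^{-t}$ for an absolute constant $c_1$.

If $\|h\|\le c_1\Psi/2$, the lemma follows from the triangle inequality. Otherwise choose $x$ with $|h(x)|\ge\|h\|/2$. By (2.9), the centred variable $Z_{n,m}(x)$ has variance at most $C\|h\|^2$. Cantelli's inequality gives $P(|Z_{n,m}(x)+h(x)|\ge\|h\|/4)\ge c$. □

**Proof of Theorem 2.1.** Inequality (2.2) follows from (1.2), Lemma 2.1(b), and (2.12) applied at $2t$. Inequality (2.3) is Lemma 2.4 with $h=n(B_mF-F)$. For the mean, integrate (2.2) using $\Psi(t)\le t\Psi(1)$, take $t=1$ in (2.3), and apply Theorem 1.1. □

**Proof of Theorem 2.2.** We show that a.s., for all large $n$,

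$$W_m(\nu_n)\le48\,\Psi_{n,m}(t_n)\qquad\text{for all }m\ge1.\tag{2.13}$$

Let $n=2^k$. By (2.7), the degrees can be sorted into the classes $\{m:2^{i-1}\le\Psi_{n,m}(t_n)<2^i\}$, $i\ge0$. Since $W_m(\nu_l)\le l$, only the classes with $i\le k$ need attention. Apply (2.12), with $t=2t_n$, to the smallest degree in each of them. The exceptional probabilities add up to $O(k^{-3})$.

The partitions into cells are nested, so $W_m$ is non-increasing in $m$. Outside the exceptional event, therefore, $W_m(\nu_l)\le48\Psi_{n,m}(t_n)\le48\Psi_{l,m}(t_l)$ for all $m$ and $n\le l\le2n$. The Borel–Cantelli lemma gives (2.13). By Lemma 2.1(b), a.s. for all large $n$ and all $m$,

$$|\Delta_{n,m}-\beta_m|\le C\Psi_{n,m}(t_n)/n.\tag{2.14}$$

This proves (2.4).

Now let $n=2^k$ and $m=m_n$, and condition on $X_1,\dots,X_{n/2}$. Apply Lemma 2.4 to the next $n/2$ observations, with $h=Z_{n/2,m}+n(B_mF-F)$. By (2.6), the event $n\Delta_{n,m}\ge c\Psi_{n,m}(t_n)$ has conditional probability at least $c/k$. By Lévy's conditional Borel–Cantelli lemma it occurs infinitely often a.s. When it occurs for a large $n$, (2.14) also gives $\beta_m\le C\Delta_{n,m}$. This proves (2.5). □

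**Proof of Corollary 2.1.** By (2.3), $P(\Delta_{n,n}\ge c\beta_n)\ge c$ for all $n$. The almost sure rate therefore forces $\beta_n=O((n^{-1}\log n)^{3/4})$. By Theorem 1.1, this is equivalent to the stated condition.

Conversely, assume the condition. Marchaud's inequality (Ditzian and Totik, 1987, Theorem 4.3.1) states that, for small $h$,

$$\omega^1_\varphi(F,h)\le Ch\Big(\|F\|+\int_h^{c}u^{-2}\omega^2_\varphi(F,u)\,du\Big).$$

The right side is $O(h)$, so $F$ has a density $f$ with $f\varphi$ bounded. For $m=n$ this gives $p_1=O(n^{-1/2})$ and $\Psi_{n,n}(t_n)=O(n^{1/4}(\log n)^{1/2})$. Now apply (2.4). □

## 3. The exact almost sure upper limit

The cell masses determine the order of $\|Z_{n,m}\|$, but the constant depends on how the mass is spread within the cells. Let $\tau(v)=e^v-1-v$, and for $r>0$ define

$$H_j(r)=\inf_{x\in I_j}\ \min_{\pm}\ \sup_{\theta>0}\Big\{\theta r-n\int\tau(\pm\theta g_{m,x})\,dF\Big\},$$

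$$S_{n,m}(r)=\sum_{j=1}^Ne^{-H_j(r)},\qquad R_{n,m}(t)=\inf\{r>0:S_{n,m}(r)\le e^{-t}\}.\tag{3.1}$$

Thus $S_{n,m}$ is a sum of one-point Chernoff bounds, one for each cell. The next theorem shows that this sum gives the exact normalization, whatever the distribution.

**Theorem 3.1.** *Let $F$ be continuous. Let $m_n\to\infty$ be non-random, with*
$$\sup_n\ \max_{n\le l\le2n}|\log(m_l/m_n)|<\infty,\tag{3.2}$$
*and put $R_n=R_{n,m_n}(t_n)$. Suppose that $R_n\to\infty$; this holds for every continuous $F$ if $\limsup\log m_n/\log n\le2$. Then*
$$\limsup_{n\to\infty}\frac{n\,\|\tilde F_{n,m_n}-F_n-(B_{m_n}F-F)\|}{R_n}=1\quad\text{a.s.}\tag{3.3}$$
*If in addition $n\beta_{m_n}=o(R_n)$, then $\limsup n\Delta_{n,m_n}/R_n=1$ a.s.*

The proof rests on three propositions, which are established at the end of the section. Fix an integer $K\ge5$ and put $\varepsilon=K^{-1/2}$. Cut each cell $I_j$ into at most $2K$ closed *pieces*, each of $d$-length at most $1/K$ and mass at most $p_j/K$. The same pieces are used for all degrees with the same $N$. Let

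$$V(G)=\sup\{G(u)-G(v):\ u\le v\text{ lie in the same piece}\}.$$

We use this one-sided quantity because, for large degrees, the full oscillation of $\nu_n$ over the pieces need not be much smaller than over the cells.

**Proposition 1.** *Let $t\ge1$. Outside an event of probability at most $C_\varepsilon e^{-(1+\varepsilon)t}$, for all $l\le(1+\varepsilon)n$,*
$$W(\nu_l)\le12\Psi_{n,m}(t),\qquad V(\nu_l)\le18\varepsilon\Psi_{n,m}(t),$$
$$\|Z_{l,m}\|\le(1+\varepsilon)R_{n,m}(t)+C\varepsilon\Psi_{n,m}(t).$$

**Proposition 2.** *The degrees with a given value of $N$ can be divided into at most $C_\varepsilon$ classes with the following property. If $m'\le m\le m''$ belong to one class and $G$ is bounded, then*
$$\|B_mG-G\|\le\max\{\|B_{m'}G-G\|,\|B_{m''}G-G\|\}+V(G)+CW(G)/K.$$

**Proposition 3.** *We have $R_{n,m}(t)\le C\Psi_{n,m}(t)$ for $t\ge1$. If $t\ge K$ and $S_{n,m}(r)>e^{-t}$, there is a finite family $\mathcal H$ of bounded functions with the following properties.*

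(a) *For each $h\in\mathcal H$, we have $\int|h|\,dF\le Cp_1$, and a.s. $\int h\,d\nu_l\le\|Z_{l,m}\|+\varepsilon W(\nu_l)$ for all $l$.*

(b) *If $\Pi$ is a Poisson process with intensity $n'F$, where $(1-\varepsilon)n\le n'\le n$, then*
$$P\Big(\max_{h\in\mathcal H}\int h\,d(\Pi-n'F)<r-C\varepsilon\Psi_{n,m}(t)-C_\varepsilon\Big)\le\exp(-c_\varepsilon S_{n,m}(r)).$$

**Proof of Theorem 3.1.** Compare Proposition 1, for a small absolute $\varepsilon$, with Lemma 2.4 for $h=0$. For large $t$ the two events intersect. Together with Proposition 3, this gives an absolute constant $t_*$ such that

$$c\Psi_{n,m}(t)\le R_{n,m}(t)\le C\Psi_{n,m}(t),\qquad t_*\le t\le n.\tag{3.4}$$

Suppose that $\limsup\log m_n/\log n\le2$. Some $j$ has $p_j\ge1/(j(1+\log N))$. For $s=t_n+\log j$ we then have $s/(np_j)\le jn^{-1+o(1)}$. If $j\le\sqrt n$, this ratio tends to zero while $s\geq t_n$. If $j>\sqrt n$, it is at most $n^{o(1)}$ while $s\ge\frac12\log n$. Hence $\Psi_{n,m_n}(t_n)\to\infty$, and so $R_n\to\infty$.

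*Upper bound.* We prove slightly more, for use in Section 4. Let $a\in\{1,2\}$, and suppose that $N_{m_n}$ takes $O(k^{a-1})$ values on the block $2^k\le n<2^{k+1}$. We claim that

$$\limsup_{n\to\infty}\|Z_{n,m_n}\|/R_{n,m_n}(at_n)\le1\quad\text{a.s.}\tag{3.5}$$

Under (3.2) we may take $a=1$.

Divide the block into groups on which $N$ is constant, $m_n$ stays in one class of Proposition 2, and each of $n$ and $R_{n,m_n}(at_n)$ varies by a factor of at most $1+\varepsilon$. For fixed $N$, (2.6) and (3.4) show that $R_{n,m_n}(at_n)$ varies by a bounded factor over the block. So $O(k^{a-1})$ groups suffice.

In each group take a member of smallest degree and a member of largest degree. Apply Proposition 1 to these two members $n$, with $t=at_n$. The exceptional probabilities for the block add up to $O(k^{a-1}k^{-a(1+\varepsilon)})$, which is summable. Outside the exceptional events, Proposition 2 with $G=\nu_n$ and (3.4) give $\|Z_{n,m_n}\|\le(1+C\varepsilon)R_{n,m_n}(at_n)$ throughout the block. Letting $K\to\infty$ proves (3.5).

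*Lower bound.* Let $n$ be large, and put $m=m_n$, $t=t_n$, $r=(1-\varepsilon)R_n$ and $n'=(1-\varepsilon)n$. Then $S_{n,m}(r)>e^{-t}$. Realize $\Pi$ as $\sum_{i\le M}\delta_{X_i}$, where $M$ is an independent Poisson variable with mean $n'$. Since $R_n\to\infty$, Proposition 3 and (3.4) show that, with probability at least $c_\varepsilon e^{-t}$, some $h\in\mathcal H$ satisfies

$$\int h\,d\nu_M+(M-n')\int h\,dF\ge(1-C\varepsilon)R_n.$$

By Bernstein's inequality and (2.12), outside an event of probability $O(e^{-2t})$ we have $|M-n'|\le3\sqrt{nt}$ and $W(\nu_M)\le12\Psi(t)$. The second term above is then at most $Cp_1\sqrt{nt}\le C\sqrt{p_1}\,\Psi(t)$. This is $o(R_n)$, because $F$ is continuous and $m\to\infty$. Using Proposition 3(a) and averaging over $M$, we find a non-random $l\le(1-\varepsilon/2)n$ such that

$$P\big(\|Z_{l,m}\|>(1-C\varepsilon)R_n\big)\ge c_\varepsilon/\log n.\tag{3.6}$$

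Take $n_k=D^k$ for an integer $D\ge2/\varepsilon$, and let $l_k$ be the corresponding value of $l$. With $m=m_{n_k}$, write $Z_{n_k,m}=Z_k'+Z_k''$, where $Z''_k=Z_{n_k-l_k,m}$. Since $n_k-l_k\ge n_{k-1}$, the events

$$A_k=\{\|Z_k'\|>(1-C\varepsilon)R_{n_k}\}$$

are independent. By (3.6), infinitely many of them occur a.s.

We remove $Z_k''$ by the Feller–Chung argument. On $A_k$, let $\xi_k$ be the first rational, in a fixed enumeration, at which $|Z'_k|$ exceeds the stated level. Fix $k_0<k_1$, and consider the event that $k$ is the last index in $[k_0,k_1]$ for which $A_k$ occurs. This event and $\xi_k$ depend only on the $X_i$ with $i>n_k-l_k$, so they are independent of $Z_k''$. Conditionally on them, (2.9) and Chebyshev's inequality give $|Z''_k(\xi_k)|\le\varepsilon R_{n_k}$ with probability at least $1-C_\varepsilon/t_{n_{k_0}}$. Summing over $k$ and letting $k_1\to\infty$, we obtain

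$$P\big(\|Z_{n,m_n}\|\ge(1-C\varepsilon)R_n\text{ for some }n\ge n_{k_0}\big)\ge1-C_\varepsilon/t_{n_{k_0}}.$$

Let $k_0\to\infty$ and then $K\to\infty$. This proves (3.3), and the last assertion follows from (1.2). □

**Remark 3.1.** Theorem 3.1 contains both single and iterated logarithm laws. Let $m=n$. For a bounded density, (3.4) gives $R_n\asymp(n^{1/2}\log n)^{1/2}$. For $F(x)=x^a$ with $0<a<1/2$, we have $p_1\asymp n^{-a}$ and $p_j=O(n^{-a}j^{2a-1})$, so that $R_n\asymp(n^{1-a}\log\log n)^{1/2}$.

Two lemmas are needed for Proposition 3. For a measure $\mu$, a bounded function $g$ and $s>0$, let

$$Q_\mu(g,s)=\inf_{\theta>0}\frac1\theta\Big(s+\int\tau(\theta g)\,d\mu\Big).$$

This quantity is non-decreasing in $\mu$ and $s$, and $Q_{a\mu}(g,as)=aQ_\mu(g,s)$. Moreover,

$$Q_\mu(g,s)\ge r\iff\sup_{\theta>0}\Big\{\theta r-\int\tau(\theta g)\,d\mu\Big\}\le s.\tag{3.7}$$

**Lemma 3.1.** *The functional $Q_\mu(\cdot,s)$ is subadditive. For a countable partition into sets $E_i$ of finite measure,*
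$$Q_\mu(g,s)\le\frac32\sum_i\psi(\mu(E_i),s)\sup_{E_i}|g|.$$

**Proof.** If $g=\sum g_i$ and $1/\theta=\sum1/\theta_i<\infty$, convexity gives $\tau(\theta g)/\theta\le\sum\tau(\theta_ig_i)/\theta_i$. This proves subadditivity. For the bound, discard null sets and sets on which $g$ vanishes. Take $g_i=g1_{E_i}$ and $\theta_i=\log(1+\sqrt{s/\mu(E_i)})/\sup_{E_i}|g|$, and use $\tau(v)\le(e^{|v|}-1)^2/2$. □

The next lemma is Cramér's change of measure argument. The tilt is truncated so that the constants do not depend on $\mu$, $h$ or $s$.

**Lemma 3.2.** *Let $\Pi$ be a Poisson process with finite intensity $\mu$. Let $|h|\le1$, $\sigma^2=\int h^2d\mu$ and $s>0$. Then*
$$P\Big(\int h\,d(\Pi-\mu)\ge(1-\varepsilon)Q_\mu(h,s)-2\sigma-C_\varepsilon\Big)\ge c_\varepsilon e^{-(1+\varepsilon)s}.$$

**Proof.** Let $\chi(v)=ve^v-e^v+1=\int_0^vwe^w\,dw$. We use

$$v(e^v-1)\le2\chi(v)\quad(v\ge0),\qquad v^2e^v\le(2+v_+)\chi(v)\quad(v\in\mathbb R).\tag{3.8}$$

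For $v\ge0$, both inequalities reduce to $(v-2)e^v+v+2\ge0$, and this expression vanishes at zero and has derivative $\chi(v)\ge0$. For $v<0$, the second follows from the integral formula.

Put $\Lambda(\theta)=\int\tau(\theta h)\,d\mu$ and $D(\theta)=\theta\Lambda'(\theta)-\Lambda(\theta)=\int\chi(\theta h)\,d\mu$. Choose $\theta>0$ with $D(\theta)=s$ if possible. Otherwise $D<s$ on $(0,\infty)$, and we take $\theta=s$. In both cases $D(\theta)\le s$ and $Q_\mu(h,s)\le\Lambda'(\theta)+1$.

Let $b=\varepsilon^2s/16$ and $u=\theta h\,1\{\theta h\le b\}$. Let $P'$ be the law of the Poisson process with intensity $e^u\mu$. Under $P'$, the variable $T=\int h\,d(\Pi-\mu)$ has mean $a=\int h(e^u-1)\,d\mu\ge0$ and variance $\int h^2e^u\,d\mu\le\sigma^2+a$. By (3.8),

$$a\ge\Lambda'(\theta)-\int_{\{\theta h>b\}}(e^{\theta h}-1)\,d\mu\ge\Lambda'(\theta)-2s/b\ge Q_\mu(h,s)-C_\varepsilon.$$

Under $P'$, the variable $\log(dP'/dP)$ has mean $\int\chi(u)\,d\mu\le s$ and variance $\int u^2e^u\,d\mu\le(2+b)s$. By Chebyshev's inequality, with $P'$-probability at least $1/2$ we have both

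$$T\ge a-2\sigma-2\sqrt a\ge(1-\varepsilon)a-2\sigma-1/\varepsilon$$

and

$$\log(dP'/dP)\le s+2\sqrt{(2+b)s}\le(1+\varepsilon)s+4/\varepsilon.$$

The $P$-probability of this event is at least $\frac12e^{-(1+\varepsilon)s-4/\varepsilon}$. □

**Proof of Proposition 1.** The bound on $W$ is (2.12). Let $J$ be a piece of $I_j$, and put $\lambda=2np_j/K$ and $s=2(t+\log j)$. For $u\le v$ in $J$ and $l\le2n$, monotonicity of $F_l$ gives $\nu_l(u)-\nu_l(v)\le\lambda$. By Lemma 2.2, except with probability $4e^{-s}$, all these differences are at most

$$\min\{\lambda,6\psi(\lambda,s)\}\le9\sqrt{\lambda s}\le18\varepsilon\Psi(t).$$

The first inequality follows by separating the cases $s\ge\lambda$ and $s<\lambda$. Summing over the pieces, the bound on $V$ fails with probability at most $14Ke^{-2t}$.

If $x$ lies in the piece $[u,v]$, then (2.10) gives

$$Z_{l,m}(v)-V(\nu_l)-CW(\nu_l)/K\le Z_{l,m}(x)\le Z_{l,m}(u)+V(\nu_l)+CW(\nu_l)/K.$$

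It remains to control $Z_{l,m}$ at the end points of the pieces. We have $E\exp(\pm\theta Z_{l,m}(x))\le\exp(l\int\tau(\pm\theta g_{m,x})\,dF)$. For $x\in I_j$, Doob's inequality therefore yields

$$P\Big(\max_{l\le(1+\varepsilon)n}|Z_{l,m}(x)|>(1+\varepsilon)r\Big)\le2e^{-(1+\varepsilon)H_j(r)}.$$

For $r>R_{n,m}(t)$, the sum over all end points is at most $2(2K+1)S_{n,m}(r)^{1+\varepsilon}\le C_\varepsilon e^{-(1+\varepsilon)t}$. Let $r$ decrease to $R_{n,m}(t)$. □

**Proof of Proposition 2.** Let $L$ be an integer, and let each $m\le L$ form its own class. Classify the other degrees by the value of $\lfloor L\log m\rfloor$ and by the leftmost pieces containing each of the points $k/m$ and $1-k/m$, $0\le k\le L$. These points lie within $d$-distance $2\sqrt L$ of $\{0,1\}$. The number of classes is thus bounded in terms of $K$ and $L$.

We claim that the following holds if $L=L(K)$ is large enough. For $m'\le m$ in one class and $x\le1/2$, there are a point $y$ with $d(x,y)\le1/K$ and a coupling such that

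$$P\big(Y_{m,x}\le Y_{m',y},\text{ and both lie in one piece}\big)\ge1-K^{-2}.\tag{3.9}$$

Suppose not, and take counterexamples with $L\to\infty$; the pieces may vary along this sequence. Necessarily $m'<m$, so $m'\to\infty$ and $m/m'\to1$. We may assume that $mx$ converges in $[0,\infty]$.

If the limit is finite, take $y=x$. The variables $mY_{m,x}$ and $m'Y_{m',x}$ have the same Poisson limit. They can be coupled to take a common value $k\le L$ with probability tending to one. Since $k/m\le k/m'$ lie in one piece, (3.9) holds eventually.

If $mx\to\infty$, use the coordinate $z=2\sqrt m(\alpha(u)-\alpha(x))$, in which cells have length between $\pi/2$ and $\pi$. Let $y$ have coordinate $\eta>0$. By the central limit theorem and the delta method, under the quantile coupling the coordinates of $Y_{m,x}$ and $Y_{m',y}$ converge a.s. to $\zeta$ and $\zeta+\eta$, where $\zeta$ is standard normal. The probability that $\zeta$ is within $2\eta$ of an end point of a piece is at most $CK\eta$, wherever these points lie. Taking $\eta=cK^{-3}$ gives (3.9) eventually. This contradiction proves the claim.

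On the event in (3.9), $G(Y_{m,x})-G(Y_{m',y})\le V(G)$. On its complement use the Cauchy–Schwarz inequality and (2.11). Together with (2.10), this gives

$$B_mG(x)\le B_{m'}G(x)+V(G)+CW(G)/K,\qquad x\le1/2.$$

The same inequality for the pair $m\le m''$ bounds $B_mG(x)$ from below. For $x\ge1/2$, apply the argument to $-G(1-\cdot)$ and the reflected pieces. □

**Proof of Proposition 3.** Write $\Psi=\Psi_{n,m}(t)$. Let $k_{ij}$ be the absolute difference between the positions of $I_i$ and $I_j$, counted from left to right. For $x\in I_j$, Lemma 2.1 gives $\sup_{I_i}|g_{m,x}|\le w(k_{ij})$, where $w(k)=\exp(-(k-1)_+^2/2)$. Put $\sigma_j=3\min_i(t+\log i+k_{ij})$. Then

$$\sum_je^{-\sigma_j}\le e^{-3t}\sum_{i\ge1}i^{-3}\sum_{k\in\mathbb Z}e^{-3|k|}\le e^{-t}/2,\tag{3.10}$$

and $\psi(np_i,\sigma_j)\le3(1+k_{ij})\Psi$ by (2.6). For an integer $L\ge0$, let $U_j$ be the union of the cells $I_i$ with $k_{ij}<L$. By Lemma 3.1, for $x\in I_j$,

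$$Q_{nF}(\pm g_{m,x}1_{U_j^c},\sigma_j)\le9\Psi\sum_{k\ge L}(1+k)w(k).\tag{3.11}$$

With $L=0$, (3.7) gives $H_j(C\Psi)\ge\sigma_j$. Hence $R_{n,m}(t)\le C\Psi$ by (3.10).

Now fix $L=L(\varepsilon)\ge2$ so that the right side of (3.11) is at most $\varepsilon\Psi$. Suppose that $S=S_{n,m}(r)>e^{-t}$; then $r\le C\Psi$. By (3.10), the cells with $H_j(r)<\sigma_j$ contribute at least $S/2$ to $S$. Restricting their positions to one residue class modulo $2L$, we obtain a set $\mathcal J$ of such cells for which the $U_j$ are disjoint and

$$\sum_{j\in\mathcal J}e^{-H_j(r)}\ge S/(4L).$$

For $j\in\mathcal J$, put $s_j=\min\{H_j(r)+1,\sigma_j\}>H_j(r)$. By (3.7), there are a point $x_j\in I_j$ and a sign with $Q_{nF}(\pm g_{m,x_j},s_j)\ge r$. Let $h_j=\pm g_{m,x_j}1_{U_j}$, and let $\mathcal H=\{h_j:j\in\mathcal J\}$.

On a cell $I_i$ outside $U_j$, the function $g_{m,x_j}$ is monotone and of constant sign. Integrating over its level sets, which are intervals, gives $|\int_{I_i}g_{m,x_j}\,d\nu_l|\le w(k_{ij})W(\nu_l)$ a.s. Summing over these cells and recalling (2.9), we obtain (a).

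By subadditivity and (3.11), $Q_{nF}(h_j,s_j)\ge r-\varepsilon\Psi$. Hence

$$Q_{n'F}(h_j,(1-\varepsilon)s_j)\ge(1-\varepsilon)(r-\varepsilon\Psi).$$

Also $n'\int h_j^2\,dF\le C\varepsilon^2\Psi^2$, by (2.9) and $t\ge K$. Lemma 3.2 now gives

$$P\Big(\int h_j\,d(\Pi-n'F)\ge r-C\varepsilon\Psi-C_\varepsilon\Big)\ge c_\varepsilon e^{-H_j(r)}.$$

These events are independent because the $U_j$ are disjoint, and (b) follows. □

## 4. Explicit limits for distributions with a density

In this section $m=m_n$ is non-random, and $F$ has a density $f$ with

$$A=\operatorname*{ess\,sup}_{0<x<1}f(x)\sqrt{x(1-x)}<\infty.\tag{4.1}$$

Neither continuity of $f$ nor condition (3.2) is assumed. Let

$$\Gamma(\theta)=2\int_0^\infty\big[\cosh\{\theta(1-\Phi(z))\}-1\big]\,dz,\qquad q_{n,m}=\inf_{\theta>0}\frac{\frac12\log m+Anm^{-1/2}\Gamma(\theta)}{\theta}.$$

**Theorem 4.1.** *Assume (4.1). If $\log m/\log\log n\to\infty$ and $\limsup\log m/\log n\le2$, then $\|Z_{n,m}\|/q_{n,m}\to1$ a.s.*

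**Corollary 4.1.** *Let $f$ be Lipschitz, let $m(n/\log n)^{-2/3}\to\infty$, and let $\limsup\log m/\log n\le2$. Put $v_n=m(\log n/n)^2$ and $\kappa=(\sqrt2-1)/\sqrt\pi$. Then, almost surely,*

$$\Delta_{n,m}\sim\begin{cases}\Big(\dfrac{\kappa A\log m}{n\sqrt m}\Big)^{1/2}&\text{if }v_n\to0,\\[3mm] \dfrac{\log n}{n}\ \displaystyle\inf_{\theta>0}\dfrac{1+Av^{-1/2}\Gamma(\theta)}{\theta}&\text{if }v_n\to v\in(0,\infty),\\[3mm] \dfrac{\log n}{n\log v_n}&\text{if }v_n\to\infty.\end{cases}$$

Thus the bound (1.1) exceeds the true order by $(\log m)^{1/4}$ throughout its range. For still larger degrees the distance is governed by a few neighbouring observations, and its limit is a step function of the growth exponent.

**Theorem 4.2.** *Assume (4.1). If $\log m/\log n\to a\in(2,\infty)$ and $a/(a-2)$ is not an integer, then*
$$n\Delta_{n,m}\to\tfrac12\lfloor a/(a-2)\rfloor\quad\text{a.s.}$$

The proofs use the coordinate $z=2\sqrt m(\alpha(u)-\alpha(x))$. In this coordinate $nF$ becomes a measure $\mu_x$ with density $nm^{-1/2}f(u)\varphi(u)\le\lambda$, where $\lambda=Anm^{-1/2}$. The function $g_{m,x}$ becomes a function $\gamma_{m,x}$, which we extend by zero to $\mathbb R$. Put

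$$\gamma(z)=1-\Phi(z)-1\{z\le0\},\qquad |h|_*=\sum_{k\in\mathbb Z}\sup_{[k,k+1)}|h|.$$

As $mx(1-x)\to\infty$, the central limit theorem, the delta method and Pólya's theorem give $\gamma_{m,x}\to\gamma$ uniformly. Since $|\gamma_{m,x}(z)|\le e^{-z^2/(2\pi^2)}$ by Lemma 2.1,

$$|\gamma_{m,x}-\gamma|_*\to0\qquad\text{as }mx(1-x)\to\infty.\tag{4.2}$$

**Proof of Theorem 4.1.** Write $s=\frac12\log m$, $\psi=\psi(\lambda,s)$ and $q=q_{n,m}$. Since $\Gamma(\theta)=\int\tau(\pm\theta\gamma)\,dz$, we have $q=Q_{\lambda\,dz}(\pm\gamma,s)$. Lemma 3.1 gives

$$Q_\mu(h,s')\le\tfrac32|h|_*\,\psi(\lambda,s')\qquad\text{whenever }\mu\le\lambda\,dz.\tag{4.3}$$

In particular $q\le C\psi$. Since $|\gamma|\ge c$ on $[-1,1]$, we also have $q\ge c\inf_\theta\{s+2\lambda(\cosh\theta-1)\}/\theta$. Put $\theta_0=2s/\psi$. For $\theta\le\theta_0$ the first term of this ratio is at least $\psi/2$. For $\theta\ge\theta_0$ the second is at least $\psi/2$, because it increases in $\theta$ and $2\lambda(\cosh\theta_0-1)\ge s$. So $q\ge c\psi$.

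As $np_j\le\pi\lambda$, $N\le2e^s$ and $t_n=o(s)$, it follows that $\Psi_{n,m}(2t_n)\le Cq$ for large $n$. The argument after (3.4) then shows that $q\to\infty$.

For the upper bound, first consider cells at $d$-distance at least $\log m$ from $\{0,1\}$. Uniformly for $x$ in these cells, (4.2), (4.3) and subadditivity give

$$Q_{nF}(\pm g_{m,x},(1+\varepsilon)s)\le(1+\varepsilon)(1+o(1))q.$$

For $x$ in the remaining $O(s)$ cells, (4.3) and (2.6) give $Q_{nF}(\pm g_{m,x},\delta s)\le C\sqrt\delta\,\psi<q$ for a small absolute $\delta>0$. By (3.7), for large $n$,

$$S_{n,m}((1+2\varepsilon)q)\le2e^{-\varepsilon s}+O(se^{-\delta s})\le e^{-2t_n}.$$

Hence $R_{n,m}(2t_n)\le(1+2\varepsilon)q$. Since $\log m=O(\log n)$, (3.5) applies with $a=2$, and $\limsup\|Z_{n,m}\|/q\le1$ a.s.

For the lower bound, choose a step function $\gamma_0$, supported on finitely many bounded intervals, with $|\gamma-\gamma_0|_*\le\varepsilon$. Let $x\in(0,1)$ be a Lebesgue point of $f$ with $f(x)\varphi(x)>(1-\varepsilon)A$. For all large $m$, each step $J$ of $\gamma_0$ satisfies $\mu_x(J)\ge(1-\varepsilon)\lambda|J|$. Hence there are an $m_0$ and a set $E$ of positive measure, bounded away from $0$ and $1$, such that these inequalities hold for all $x\in E$ and $m\ge m_0$. For such $x$ and $m$,

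$$Q_{\mu_x}(\gamma_0,(1-\varepsilon)s)\ge(1-\varepsilon)Q_{\lambda\,dz}(\gamma_0,s).$$

By (4.2), (4.3) and subadditivity, $Q_{nF}(g_{m,x},(1-\varepsilon)s)\ge r$ for all $x\in E$ and large $n$, where $r=(1-C\varepsilon)q$. The set $E$ meets at least $c_EN$ cells. So (3.7) gives $S_{n,m}(r)\ge c_Ee^{\varepsilon s}\ge(\log n)^2$ for large $n$.

Apply Proposition 3 with $n'=n$ and $t=t_n$. The event $\Pi[0,1]=n$ has probability at least $c/\sqrt n$, and conditionally on it $\Pi-nF$ has the law of $\nu_n$. Therefore

$$P\Big(\max_{h\in\mathcal H}\int h\,d\nu_n<(1-C\varepsilon)q\Big)\le C\sqrt n\,e^{-c_\varepsilon(\log n)^2},$$

which is summable. Proposition 3(a) and (2.13) give $\liminf\|Z_{n,m}\|/q\ge1-C\varepsilon$ a.s. Let $\varepsilon\to0$. □

**Proof of Corollary 4.1.** We have $q_{n,m}=\lambda\,T(s/\lambda)$, where $T(y)=\inf_\theta(y+\Gamma(\theta))/\theta$ is concave, and hence continuous on $(0,\infty)$. Integration by parts gives $\int\gamma^2\,dz=\kappa$. Thus $\Gamma(\theta)\ge\kappa\theta^2/2$, with asymptotic equality as $\theta\to0$, and so $T(y)\sim\sqrt{2\kappa y}$ as $y\to0$. Since $\log\Gamma(\theta)\sim\theta/2$ as $\theta\to\infty$, we have $T(y)\sim y/(2\log y)$ as $y\to\infty$.

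Now $s/\lambda\asymp v_n^{1/2}$, and in the last two cases $s\sim\log n$ and $s/\lambda\sim v_n^{1/2}/A$. The three stated expressions are therefore equivalent to $q_{n,m}/n$. Finally, $\beta_m=O(1/m)=o(q_{n,m}/n)$ for Lipschitz $f$, so (1.2) and Theorem 4.1 apply. □

**Proof of Theorem 4.2.** Let $k=\lfloor a/(a-2)\rfloor$. Then $k+1<ka/2$ and $k>(k-1)a/2$. Choose $b<a/2$ with $k+1<kb$; in particular $b>1$.

An interval of $d$-length $D$ has mass at most $\pi AD/N$. For $D=2\log n$ this is at most $n^{-b}$ when $n$ is large. The probability that some interval of mass $n^{-b}$ contains $k+1$ of $X_1,\dots,X_{2n}$ is $O(n^{k+1-kb})$. The probability that such an interval ending at $0$ or $1$ contains any of them is $O(n^{1-b})$. Both bounds are summable along powers of two. So a.s., for large $n$, no interval of $d$-length $2\log n$ holds more than $k$ of the first $n$ observations, and none of them is within $d$-distance $2\log n$ of $\{0,1\}$.

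In the sum $n(\tilde F_{n,m}-F_n)(x)=\sum_ig_{m,x}(X_i)$, the terms with $d(x,X_i)>\log n$ contribute $o(1)$ by Lemma 2.1. There are at most $k$ other terms. If there are any, then $x$ is at $d$-distance at least $\log n$ from $\{0,1\}$, and by (4.2) each has absolute value at most $\frac12+o(1)$. Hence $\limsup n\Delta_{n,m}\le k/2$ a.s.

Next divide $[0,1]$ into $M=\lceil N\log n\rceil$ intervals of equal $d$-length. Each has mass at most $\pi A/M$, so at least $c_AM$ of them have mass at least $1/(2M)$. Since $n/M\to0$, each of the latter holds at least $k$ observations with probability at least $c_k(n/M)^k$. Moreover,

$$M(n/M)^k=n^{k-(k-1)a/2+o(1)}$$

grows like a positive power of $n$. By Mallows' inequality and the Borel–Cantelli lemma, a.s. for large $n$ one of the intervals holds $k$ observations. Across that interval $nF_n$ increases by $k$. By (2.10), $n\tilde F_{n,m}$ increases by at most $CW(nF_n)/\log n\le Ck/\log n$. Hence $\liminf n\Delta_{n,m}\ge k/2$ a.s. □

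## References

Adell, J.A., Alcalá, J.T., Sangüesa, C., 2025. Random positive linear operators and their applications to nonparametric statistics. arXiv:2508.13931.

Babu, G.J., Canty, A.J., Chaubey, Y.P., 2002. Application of Bernstein polynomials for smooth estimation of a distribution and density function. J. Statist. Plann. Inference 105, 377–392.

Babu, G.J., Chaubey, Y.P., 2006. Smooth estimation of a distribution and density function on a hypercube using Bernstein polynomials for dependent random vectors. Statist. Probab. Lett. 76, 959–969.

Blanchard, M., Voráček, V., 2023. Tight bounds for local Glivenko–Cantelli. arXiv:2308.01896.

Cohen, D., Kontorovich, A., 2022. Local Glivenko–Cantelli. arXiv:2209.04054.

Deheuvels, P., Mason, D.M., 1992. Functional laws of the iterated logarithm for the increments of empirical and quantile processes. Ann. Probab. 20, 1248–1287.

Ditzian, Z., Totik, V., 1987. Moduli of Smoothness. Springer, New York.

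Gawronski, W., 1985. Strong laws for density estimators of Bernstein type. Period. Math. Hungar. 16, 23–43.

Knoop, H.-B., Zhou, X.-L., 1994. The lower estimate for linear positive operators (II). Results Math. 25, 315–330.

Leblanc, A., 2009. Chung–Smirnov property for Bernstein estimators of distribution functions. J. Nonparametr. Stat. 21, 133–142.

Leblanc, A., 2012. On estimating distribution functions using Bernstein polynomials. Ann. Inst. Statist. Math. 64, 919–943.

Mallows, C.L., 1968. An inequality involving multinomial probabilities. Biometrika 55, 422–424.

Mason, D.M., 2004. A uniform functional law of the logarithm for the local empirical process. Ann. Probab. 32, 1391–1418.

Mason, D.M., Shorack, G.R., Wellner, J.A., 1983. Strong limit theorems for oscillation moduli of the uniform empirical process. Z. Wahrsch. Verw. Gebiete 65, 83–97.

Ouimet, F., 2021. Asymptotic properties of Bernstein estimators on the simplex. J. Multivariate Anal. 185, 104784.

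Slud, E.V., 1977. Distribution inequalities for the binomial law. Ann. Probab. 5, 404–412.

Stute, W., 1982. The oscillation behavior of empirical processes. Ann. Probab. 10, 86–107.

Totik, V., 1994. Approximation by Bernstein polynomials. Amer. J. Math. 116, 995–1018.

Vitale, R.A., 1975. A Bernstein polynomial approach to density function estimation. In: Puri, M.L. (Ed.), Statistical Inference and Related Topics, Vol. 2. Academic Press, New York, pp. 87–99.
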